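# AllSHAP: Dominating All Size-Based Control Variates for the Shapley Value

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear-memory estimators of the Shapley value reduce their mean squared error (MSE) by subtracting a control variate that depends on the subset size. The existing guarantee compares the learned coefficient of one control variate with its optimal coefficient, and carries a positive additive term. We remove this term and compete with all such control variates at once. For every game with $n\ge32$ players and every budget $T$, our linear-memory algorithm AllSHAP has MSE at most that of an oracle given the best size-based control variate for free. It also retains linear query complexity. An unbiased variant matches, up to a factor $1+o(1)$, oracles with as many as $n(n-1)$ parameters. It still uses linear memory, and the budget it needs is optimal up to a logarithm. Finally, we determine the best possible ratio to the size-based oracle to second order, for all superlinear and subexponential budgets. For $n\ll T\ll n^2$, this ratio is $1-(2+o(1))\sqrt{n/T}$, and AllSHAP attains it.

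## 1 Introduction

A cooperative game on $[n]=\{1,\dots,n\}$ assigns a value $U(S)$ to each coalition $S$. The Shapley value (Shapley, 1953) is the only linear, symmetric and efficient allocation rule that gives nothing to null players:
$$\phi_i=\sum_{S\subseteq[n]\setminus\{i\}}\frac1n\binom{n-1}{|S|}^{-1}[U(S\cup\{i\})-U(S)].$$
In feature attribution (Lundberg & Lee, 2017) and data attribution (Jia et al., 2019), $n$ is large and evaluating $U$ is costly. One therefore estimates $\boldsymbol\phi$ from $T$ queries, preferably with $O(n)$ memory.

Adalina (Li et al., 2026) lowers the MSE of such an estimate by subtracting a learned constant from $U$. BestSHAP (Anonymous, 2027) extends this to a learned multiple of a function $f(|S|)$. Let $\mathrm{MSE}_{f*}$ be the error obtained with the optimal multiple. Theorem 1 of that paper states that
$$\mathbb E\|\widehat{\boldsymbol\phi}^f-\boldsymbol\phi\|^2\le \mathrm{MSE}_{f*}+\frac{15nDQ_f^2\|U\|_\infty^2}{T^2},\qquad Q_f=\frac{\max_s f(s)^2}{\mathbb E[f(s)^2]},\tag{1}$$
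where $D\le\pi^2$. Since different games favor different $f$, BestSHAP selects from a finite list. This leaves the following question:

*Can one linear-memory estimator be at least as accurate as every optimally tuned control variate, on every game?*

**Our theoretical contributions.** We show that it can. Write $\mathrm{MSE}_*=\min_f\mathrm{MSE}_{f*}$, where $f$ ranges over all functions of the size.

- AllSHAP has MSE at most $\mathrm{MSE}_*$ for all $n\ge32$, all $T$ and all $U$ (Theorem 1). The additive term in Eq. (1), the quantity $Q_f$ and the candidate list all disappear.
- It keeps the $O(\frac n{\epsilon^2}\log\frac1\delta)$ query complexity for bounded games (Theorem 2).
- An unbiased variant satisfies a purely multiplicative oracle inequality for control variates that also depend on which players are present (Theorem 3).
- We find the optimal ratio to $\mathrm{MSE}_*$ to second order. The lower bound allows adaptive queries and unlimited memory, while the upper bound needs neither (Theorem 4).

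This work is theoretical, and we report no experiments.

## 2 Related Works

**Control variates and surrogates.** The closest works are Adalina and BestSHAP. Witter et al. (2025) subtract a fitted surrogate game. Liu et al. (2026) describe many estimators through a first-order expansion, bound the remainder for several of them, and optimize the leading term. Their analysis covers Stratified SVARM (Kolpaczki et al., 2024) and OFA (Li & Yu, 2024), which implicitly center the game within each size and use $\Theta(n^2)$ memory. Approaching an oracle asymptotically is therefore known. Theorem 1 instead dominates the oracle at every finite budget.

**Least-squares-based randomized algorithms.** Musco & Witter (2025) and Chen et al. (2025) bound the error by the residual of the best additive fit, using regression estimators with quadratic memory. Grah & Thouvenot (2020) and Fan et al. (2025) propose iterative solvers for this regression. Theorem 3 gives a residual bound in linear memory, without bias and with the oracle's leading constant.

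**Techniques we borrow.** Estimating residuals in rounds of doubling size follows Krieg (2019), who refines Wasilkowski & Woźniakowski (2007). Our rounding of sample counts is residual resampling (Liu & Chen, 1998). The initialization in Theorem 3 uses the pairwise-difference identity of Jia et al. (2019). The gain from shrinkage goes back to Hodges & Lehmann (1950). The square-root term in Theorem 4 is a vector analogue of Mathé's (1995) optimal Monte Carlo error $1/(1+\sqrt T)$.

## 3 Background

**Notation.** Let $n\ge3$, $d=n-1$, $s=|S|$ and $u_S=U(S)$. Norms are Euclidean, and $H=\mathbf 1^\perp\subset\mathbb R^n$. The variance of a random vector is the trace of its covariance. Memory counts real numbers. As in BestSHAP, the queries $u_\emptyset$ and $u_{[n]}$ are not counted in $T$. Sums over $S$ exclude these two sets.

Draw a size $s\in[d]$ from a distribution $\mathbf q$, and then a uniform subset of that size. Thus $S$ has probability $\pi_S=q_s/\binom ns$. The framework of Li et al. (2026) can be written as
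$$\boldsymbol\phi=\boldsymbol\varphi+\frac{u_{[n]}-u_\emptyset}{n}\mathbf 1,\qquad \boldsymbol\varphi=\mathbb E[y_S\mathbf x_S]\in H,$$
where
$$c_s=\sqrt{\frac{nd}{s(n-s)}},\qquad \mathbf x_S=c_s\Big(\mathbf 1_S-\frac sn\mathbf 1\Big),\qquad y_S=\frac{c_su_S}{d\,q_s}.$$
Direct calculation and symmetry give
$$\|\mathbf x_S\|^2=d,\qquad \mathbb E[\mathbf x_S\mid s]=\mathbf 0,\qquad \mathbb E[\mathbf x_S\mathbf x_S^\top\mid s]=I_H.\tag{2}$$
Adalina and BestSHAP use $q^*_s=(D\,s(n-s))^{-1/2}$, where the normalizer satisfies $1\le D\le\pi^2$. In that case $y_S=\sqrt{nD/d}\,u_S$. Unless stated otherwise, we only assume $q_s\ge1/(2d)$, which holds for both $\mathbf q^*$ and the uniform distribution.

Let $\mu_s$ and $\sigma_s^2$ be the mean and variance of $y_S$ given $s$, and let $\boldsymbol\varphi_s=\mathbb E[y_S\mathbf x_S\mid s]$. Define
$$\varepsilon_S=y_S-\mu_s-\langle\boldsymbol\varphi,\mathbf x_S\rangle,\qquad a=\|\boldsymbol\varphi\|^2,\qquad b=\mathbb E[\varepsilon_S^2].$$
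By Eq. (2), $\mathbb E[\varepsilon_S\mid s]=0$, $\mathbb E[\varepsilon_S\mathbf x_S]=\mathbf 0$ and $\sum_sq_s\sigma_s^2=a+b$.

The estimator with control variate $f$ averages $T$ independent copies of $(y_S-f(s))\mathbf x_S$, where we absorb the coefficient and scaling into $f$. Its MSE is $(d\,\mathbb E[(y_S-f(s))^2]-a)/T$. This is smallest at $f(s)=\mu_s$, so
$$\mathrm{MSE}_*=\frac{(d-1)a+db}{T}.\tag{3}$$

## 4 Main Results

### 4.1 Theoretical Foundation

A sample covariance among subsets of equal size does not change when a function of the size is added to $U$. We build our estimator from such covariances. Given a current estimate $\mathbf v\in H$, a *round* $(M,\gamma)$ proceeds as follows.

1. Set $N_s=\lfloor Mq_s\rfloor$. Assign each of the remaining $M-\sum_sN_s$ units independently to a size, with probability proportional to the fractional part of $Mq_s$.
2. For each $s$ with $N_s\ge1$, query $N_s+1$ independent uniform subsets $S_j$ of size $s$. Let $r_j=y_{S_j}-\langle\mathbf v,\mathbf x_{S_j}\rangle$, let $\bar r$ be their mean, and set $\mathbf H_s=\sum_j(r_j-\bar r)\mathbf x_{S_j}$.
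3. Replace $\mathbf v$ by $\mathbf v+\gamma\mathbf G$, where $\mathbf G=\frac1M\sum_s\mathbf H_s$.

A round costs at most $M+\min(M,d)$ queries.

**Lemma 1 (One Round).** *We have $\mathbb E[\mathbf G\mid\mathbf v]=\boldsymbol\varphi-\mathbf v$. If $e$ and $e'$ denote $\mathbb E\|\mathbf v-\boldsymbol\varphi\|^2$ before and after the round, then*
$$e'\le\Big((1-\gamma)^2+\frac{\gamma^2d}{M}\Big)e+\gamma^2\Big(\frac dM+\frac{\min(M,2d)}{M^2}\Big)b.\tag{4}$$

One round already comes close to our goal. Start from $\mathbf v=\mathbf 0$, and take $M=\max(T-d,\lfloor T/2\rfloor)$ and $\gamma=M/(M+d)$, skipping the round if $M=0$. Then
$$e'\le \frac{d(a+b)}{M+d}\le\frac{n-1}{n-2}\,\mathrm{MSE}_*\qquad\text{for all }n\ge3,\ T\ge1.$$
Centering costs $d$ queries, and shrinking a $d$-dimensional estimate gains them back. Further rounds reduce the contribution of $a$ and bring the ratio down to one or below.

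For an integer $\lambda\ge d$, let $R=\lceil\log_2(1+T/\lambda)\rceil$ and suppose $T>Rd$. The *doubling schedule* has round sizes $M_r=\lambda,2\lambda,4\lambda,\dots$, truncated so that they sum to $T-Rd$. Its steps are $\gamma_r=M_r/W_r$, where $W_r=\lambda+M_1+\dots+M_r$.

**Lemma 2 (Doubling).** *The doubling schedule uses at most $T$ queries. From an initial MSE $e_0$, it reaches MSE at most*
$$\frac{(\lambda+2d)^2e_0+d(T+4Rd)\,b}{(T+\lambda-Rd)^2}.$$

AllSHAP, specified in Section 4.2, runs a sequence of rounds that depends only on $n$ and $T$.

**Theorem 1 (Adaptivity at No Cost).** *For every $n\ge32$, every $T\ge1$ and every $U$, AllSHAP uses at most $T$ queries and $O(n)$ memory, and*
$$\mathbb E\|\widehat{\boldsymbol\phi}-\boldsymbol\phi\|^2\le\min\Big\{1,\ 1-2\sqrt{\tfrac{n-2}{T}}+C_1\tfrac nT\log\big(2+\tfrac Tn\big)\Big\}\cdot\mathrm{MSE}_*,$$
*where $C_1$ is an absolute constant.*

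For example, AllSHAP is exact on every game that depends only on $s$. On such a game, $\mathrm{MSE}_{f*}>0$ unless the game is a multiple of $f$.

Unlike the estimator in Eq. (1), AllSHAP needs no condition such as $Q_f=O(1)$ to preserve the query complexity.

**Theorem 2 (Linear Query Complexity).** *Let $n\ge32$, $\mathbf q=\mathbf q^*$ and $\|U\|_\infty\le C$. Suppose AllSHAP projects $\mathbf v$ onto the ball of radius $C\sqrt{nD/d}$ after each round. Then Theorem 1 still holds, and $T=O(\frac{nC^2}{\epsilon^2}\log\frac2\delta)$ queries ensure $P(\|\widehat{\boldsymbol\phi}-\boldsymbol\phi\|\ge\epsilon)\le\delta$.*

We next enlarge the class of control variates. Let $\mathcal P$ partition the sizes $[d]$ into $K$ blocks, and let $j(s)$ be the block containing $s$. Consider all games
$$V(S)=f(s)+q_s\sum_{i\in S}v_{j(s),i}.\tag{5}$$
The oracle for this class computes the Shapley value of $V$ exactly and estimates that of $U-V$ from $T$ independent samples, as in Section 3. Let $\mathrm{MSE}_{\mathcal P}\le\mathrm{MSE}_*$ be its MSE with the best $V$.

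**Theorem 3 (Player-Dependent Control Variates).** *Let $n\ge3$, $T\ge2$ and $\Delta=12Kd\lceil\log_2T\rceil$. If $T>\Delta$, there is an unbiased estimator with at most $T$ queries and $O(n)$ memory such that, for every $U$,*
$$\mathbb E\|\widehat{\boldsymbol\phi}-\boldsymbol\phi\|^2\le\frac{T}{T-\Delta}\,\mathrm{MSE}_{\mathcal P}.$$
*If $T<Kd$, no algorithm has a finite worst-case ratio to $\mathrm{MSE}_{\mathcal P}$.*

For $K=d$, the class consists of all games $f_0(s)+\sum_{i\in S}f_i(s)$. Storing one such control variate takes $\Theta(n^2)$ memory, yet linear memory matches the best of them once $T\gg n^2\log n$. For $K=1$ and uniform $\mathbf q$,
$$\mathrm{MSE}_{\mathcal P}=\frac1T\min_{f,\mathbf v}\sum_S\binom{n-2}{s-1}^{-1}\Big(u_S-f(s)-\sum_{i\in S}v_i\Big)^2.$$
The minimum is the KernelSHAP residual with a free intercept for each size.

Finally, we ask how far below $\mathrm{MSE}_*$ any algorithm can go. Fix $\mathbf q=\mathbf q^*$. Let $\rho^*(n,T)$ be the infimum of all $\rho$ such that some randomized, possibly adaptive, $T$-query algorithm has MSE at most $\rho\cdot\mathrm{MSE}_*$ on every game. Define
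$$\kappa(T)=\sum_{s=1}^{d}q_s\frac{t_s}{1+t_s},\qquad t_s=\frac{Tq_s}{\binom ns}.$$
This measures the weight of the sizes whose subsets the budget can nearly exhaust.

**Theorem 4 (Optimal Ratio).** *For all $n\ge3$ and $T\ge1$, with $\kappa'=\kappa(T+\sqrt{dT})$,*
$$\rho^*(n,T)\ge\frac{1-\kappa'/(1-\kappa')^2}{(1+\sqrt{d/T})^2}.\tag{6}$$
*If $n\to\infty$, $T/n\to\infty$ and $\log T=o(n)$, then*
$$\rho^*(n,T)=1-(1+o(1))\Big(2\sqrt{n/T}+\kappa(T)\Big),$$
*and this is attained with nonadaptive queries and $O(n)$ memory. If also $T=o(n^2)$, then $\kappa(T)=o(\sqrt{n/T})$, so AllSHAP itself attains it.*

### 4.2 AllSHAP

For $T\ge18d$, set $\lambda=\lfloor\sqrt{(d-1)T}\rfloor-2d$, which is at least $d$. With $R$ as in the doubling schedule, let
$$\rho_1=\frac{T(T+4Rd)}{(T+\lambda-Rd)^2}.$$

**Algorithm 1 (AllSHAP).** Start from $\mathbf v=\mathbf 0$ and run the rounds in the first applicable row below. Return $\widehat{\boldsymbol\phi}=\mathbf v+\frac{u_{[n]}-u_\emptyset}{n}\mathbf 1$.

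| Row | Condition | Rounds $(M,\gamma)$ |
|---|---|---|
| 1 | $T\ge18d$ and $\rho_1\le1$ | the doubling schedule with this $\lambda$ |
| 2 | $T\le3d+10$ | $\lfloor T/2\rfloor$ copies of $(1,\frac4{7n})$ |
| 3 | $3d+11\le T<8d$ | $(3,\frac3{d+3})$, then $(T-6-d,\frac{T-6-d}{T-6})$ |
| 4 | $T\ge8d$ | $(M_1,\frac{M_1}{M_1+2d})$, then $(M_2,\frac{M_2}T)$ |

In row 4, $M_1=\lceil2(T-2d)/5\rceil$ and $M_2=T-2d-M_1$.

Within a round, the sizes are processed one at a time. Each $\mathbf H_s$ is computed from running sums of $r_j\mathbf x_{S_j}$, $\mathbf x_{S_j}$ and $r_j$. AllSHAP therefore needs $O(n)$ memory and $O(n)$ time per query. The queried subsets do not depend on $U$.

## 5 Conclusion

There is no need to choose among size-based control variates: one linear-memory estimator dominates all of them, and its margin is optimal for $n\ll T\ll n^2$. The same rounds match much larger classes of control variates without bias. The estimator of Theorem 1 is biased, and all our schedules need $T$ in advance. We have not optimized the threshold $n\ge32$, and Theorem 3 leaves a logarithmic gap in the budget.

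## A Missing Proofs

The proofs of Lemmas 1 and 2 and Theorem 1 apply to any real function $y$ and any size distribution whose nonzero entries are at least $1/(2d)$. In particular, they remain valid after conditioning $\mathbf q$ on a set of sizes while keeping $y$ fixed.

### Proof of Lemma 1

Fix $\mathbf v$ and condition on the counts. Consider one size, and write $N=N_s\ge1$ and $m=N+1$. Shifting $r$ does not change $\mathbf H_s$, so we may center $r$. Let $\tau_s^2$ be its variance, and let $\mathbf h=\mathbb E[r\mathbf x\mid s]=\boldsymbol\varphi_s-\mathbf v$. Then
$$\mathbf H_s-N\mathbf h=\frac Nm\sum_j(r_j\mathbf x_j-\mathbf h)-\frac1m\sum_{j<k}(r_k\mathbf x_j+r_j\mathbf x_k).$$
Each term of the second sum has mean zero given either of its two samples. Hence all the displayed terms are centered and mutually orthogonal. By Eq. (2),
$$\operatorname{Var}(\mathbf H_s)=\frac{N^2}m\big(d\tau_s^2-\|\mathbf h\|^2\big)+\frac Nm\big(d\tau_s^2+\|\mathbf h\|^2\big)\le Nd\tau_s^2.\tag{7}$$
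Since $\mathbb EN_s=Mq_s$, we obtain $\mathbb E\mathbf G=\boldsymbol\varphi-\mathbf v$. The centered residual is $\varepsilon_S+\langle\boldsymbol\varphi-\mathbf v,\mathbf x_S\rangle$, so $\sum_sq_s\tau_s^2=b+\|\boldsymbol\varphi-\mathbf v\|^2$. The expected conditional variance of $M\mathbf G$ is therefore at most $Md(b+\|\boldsymbol\varphi-\mathbf v\|^2)$.

The conditional mean of $M\mathbf G$ is $M(\boldsymbol\varphi-\mathbf v)+\sum_sN_s(\boldsymbol\varphi_s-\boldsymbol\varphi)$. Let $\nu_s$ be the fractional part of $Mq_s$, so that $\nu_s\le\min(M,2d)\,q_s$. The leftover units are independent, so this conditional mean has variance at most
$$\sum_s\nu_s\|\boldsymbol\varphi_s-\boldsymbol\varphi\|^2\le\min(M,2d)\,b.$$
Here we used $\boldsymbol\varphi_s-\boldsymbol\varphi=\mathbb E[\varepsilon_S\mathbf x_S\mid s]$ and Bessel's inequality.

The new error is $(1-\gamma)(\mathbf v-\boldsymbol\varphi)+\gamma(\mathbf G-\mathbb E\mathbf G)$. Taking its second moment and averaging over $\mathbf v$ gives Eq. (4). □

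For $\gamma=M/W$, Eq. (4) implies
$$W^2e'\le\big((W-M)^2+dM\big)e+d(M+2)\,b.\tag{8}$$

### Proof of Lemma 2

Since $\lambda(2^R-1)\ge T$, there are $J\le R$ rounds, and they cost at most $T-Rd+Jd\le T$ queries. We have $M_r\le W_{r-1}$, $W_r=2^r\lambda$ for $r<J$, and $W_J=T+\lambda-Rd$. By Eq. (8),
$$W_r^2e_r\le(1+d/W_{r-1})\,W_{r-1}^2e_{r-1}+d(M_r+2)\,b.$$
For $0\le r<J$, the product $\prod_{j=r+1}^J(1+d/W_{j-1})$ is at most $\exp(2d/W_r)$. We unroll the recursion and use $\exp(x)\le1+2x$ on $[0,1]$.

The coefficient of $e_0$ is at most $\lambda^2\exp(2d/\lambda)\le(\lambda+2d)^2$. For $1\le r<J$, we have $W_r=2M_r\ge2d$, so round $r$ contributes to the coefficient of $db$ at most
$$(M_r+2)(1+4d/W_r)\le M_r+2d+6\le M_r+5d.$$
Round $J$ contributes $M_J+2$. The total is at most $T-Rd+5Rd=T+4Rd$. □

### Proof of Theorem 1

Iterating Eq. (4) from $e_0=a$ bounds the MSE by $Aa+Bb$, where $A$ and $B$ depend only on the schedule. By Eq. (3), the ratio to $\mathrm{MSE}_*$ is at most
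$$\max\Big\{\frac{TA}{d-1},\ \frac{TB}{d}\Big\}.$$
Recall that $d\ge31$. Each row costs at most $T$ queries.

**Row 1.** Let $T\ge18d$. Put $x=\sqrt{(d-1)/T}$ and $z=(R+3)d/T$. Since $R\le1+\log_2(1+T/d)$, we have $x^2\le z\le1/2$. In particular $T>Rd$, so the schedule is defined. Since $(\lambda+2d)^2\le(d-1)T$, Lemma 2 bounds its ratio by
$$\rho_1\le\frac{1+4z}{(1+x-z)^2}\le1-2x+O(z).$$
This is the second expression in the theorem. For $T<18d$, that expression exceeds one if $C_1$ is large enough. It thus remains to show that rows 2–4 have ratio at most one.

**Row 2.** Let $c=40/49$ and $h=1-c/n$. Eq. (4) reads $e'\le he+\frac25(1-h)b$. Hence $A=h^{\lfloor T/2\rfloor}$ and $B=\frac25(1-A)$. Maximizing over real $T>0$ gives
$$TA\le T\exp\Big(-\frac{c(T-1)}{2n}\Big)\le\frac{2n}{c}\exp\Big(\frac c{2n}-1\Big)\le0.92\,n\le d-1.$$
Moreover, $-\log h\le c/d$ and $T\le10d/3$, so $A\ge\exp(-5c/3)>1/4$. Thus $B<3/10\le d/T$.

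**Row 3.** Put $W=T-6$. After the first round, the coefficients are
$$A_1=\frac d{d+3},\qquad B_1=\frac{3(d+1)}{(d+3)^2}\le\frac3{d+5}.$$
The second round has contraction factor $d/W$, so $A=d^2/((d+3)W)$. The inequality $TA\le d-1$ is equivalent to $(2d-3)T\ge6d^2+12d-18$. It holds because $(2d-3)(3d+11)=6d^2+13d-33$ and $d\ge15$.

Since $24d\le(d+5)(d-8)$ and $T<8d$, we have $B_1\le(d-8)/T$. By Eq. (8),
$$B\le\frac dW\Big(1+B_1-\frac{d-2}W\Big)\le\frac dW\Big(1-\frac6T\Big)=\frac dT.$$

**Row 4.** We have $M_2\le\frac32M_1$ and $M_1\le(2T-4d+4)/5$. Put $\eta=dM_2/(M_1+2d)^2$. Since $(M_1+2d)^2\ge8dM_1$, we get $\eta\le3/16$. Also $\eta(M_1+2)\le\frac32d$. Applying Eq. (8) twice gives
$$\frac{T^2A}d\le(1+\eta)(4d+M_1)\le\frac{19}{40}(T+8d+2)\le\frac{19}{20}(T+1)\le T\Big(1-\frac1d\Big),$$
$$\frac{T^2B}d\le(1+\eta)(M_1+2)+M_2+2\le T-2d+4+\frac32d\le T.$$
Both bounds give ratio at most one. □

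### Proof of Theorem 2

Put $Y=C\sqrt{nD/d}\le4C$. Then $|y_S|\le Y$, and Bessel's inequality gives $\|\boldsymbol\varphi_s\|,\|\boldsymbol\varphi\|\le Y$. Projection cannot increase the distance to $\boldsymbol\varphi$, so Eq. (4) and Theorem 1 remain valid.

For $p\ge2$, write $[\mathbf X]_p=(\mathbb E\|\mathbf X\|^p)^{1/p}$. We will prove
$$[\widehat{\boldsymbol\phi}-\boldsymbol\phi]_p=O\big(Y\sqrt{dp/T}\big).\tag{9}$$
The theorem then follows from Markov's inequality with $p=\max(2,\log\frac1\delta)$.

The bound on $\rho_1$ above shows that row 1 is used whenever $T\ge C_0d$, for an absolute constant $C_0$. The error never exceeds $2Y$, so Eq. (9) is immediate if $T<\max(C_0,p)\,d$. Assume otherwise.

We use the following case of Pinelis (1994, Theorem 4.1). If $\mathbf X_i$ are independent centered Euclidean vectors with $\|\mathbf X_i\|\le Z$, then for $p\ge2$,
$$\Big[\sum_i\mathbf X_i\Big]_p=O\Big(\sqrt{p\textstyle\sum_i\mathbb E\|\mathbf X_i\|^2}+pZ\Big),$$
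with an absolute constant.

Consider a round with $\|\mathbf v\|\le Y$, and let $\boldsymbol\xi=\mathbf G-(\boldsymbol\varphi-\mathbf v)$. Then
$$M\boldsymbol\xi=\sum_s\big(\mathbf H_s-N_s(\boldsymbol\varphi_s-\mathbf v)\big)+\sum_s(N_s-Mq_s)\boldsymbol\varphi_s.$$
The last sum has norm at most $2dY$.

For the first sum, condition on the counts. The vector $\mathbf H_s/N_s$ is the average of $\frac12(r-r')(\mathbf x-\mathbf x')$ over all pairs of samples. This kernel has norm at most $4dY$, and variance at most $4dY^2$ by Eq. (7). Following Hoeffding (1963), write $\mathbf H_s$ as an average over permutations of weighted sums over $k_s=\lfloor(N_s+1)/2\rfloor$ disjoint pairs. The weight is $N_s/k_s\le2$, and $\sum_sk_s\le M$. The inequalities of Minkowski and Pinelis now give
$$M[\boldsymbol\xi]_p=O\big(Y(\sqrt{Mdp}+dp)\big).$$

Along the doubling schedule,
$$W_r[\mathbf v_r-\boldsymbol\varphi]_p\le W_{r-1}[\mathbf v_{r-1}-\boldsymbol\varphi]_p+M_r[\boldsymbol\xi_r]_p.$$
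Let $r_0\ge0$ be the last index with $W_{r_0}\le\sqrt{Tdp}$. It exists because $\lambda\le\sqrt{dT}$. For $r>r_0$, we have $W_r\ge dp$. Summing from $r_0$ and using the geometric growth of $W_r$,
$$W_J[\mathbf v_J-\boldsymbol\varphi]_p\le2Y\sqrt{Tdp}+\sum_{r>r_0}O\big(Y\sqrt{W_rdp}\big)\le2Y\sqrt{Tdp}+O\big(Y\sqrt{W_Jdp}\big).$$
Finally, $\rho_1\le1$ implies $W_J\ge T$, which proves Eq. (9). □

### Proof of Theorem 3

**The oracle.** Let $p_j$ be the probability of block $j$. Define $\boldsymbol\varphi^j$ and $b_j$ as in Section 3, with $\mathbf q$ conditioned on that block. Then $\boldsymbol\varphi=\sum_jp_j\boldsymbol\varphi^j$.

On the scale of $y$, the games in Eq. (5) are exactly the functions $f(s)+\langle\mathbf v_{j(s)},\mathbf x_S\rangle$ with $\mathbf v_j\in H$. For such a function, $T$ times the oracle's MSE equals
$$d\sum_jp_jb_j+d\,\mathbb E[(\mu_s-f(s))^2]+d\sum_jp_j\|\boldsymbol\varphi^j-\mathbf v_j\|^2-\Big\|\sum_jp_j(\boldsymbol\varphi^j-\mathbf v_j)\Big\|^2.$$
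By Jensen's inequality, this is minimized at $f(s)=\mu_s$ and $\mathbf v_j=\boldsymbol\varphi^j$. Hence $\mathrm{MSE}_{\mathcal P}=\frac dT\sum_jp_jb_j$.

**Upper bound.** Put $L=\lceil\log_2T\rceil$ and $m=T-\Delta$. The assumption $T>\Delta$ implies $L\ge6$ and $2^L\ge4d$. We estimate each $\boldsymbol\varphi^j$ independently in three stages, using the conditioned size distribution.

*Initialization.* Draw a size $s$. For each $i<n$, draw a uniform subset $S$ of size $s$ with $i\in S$ and $n\notin S$. Let $S'$ be $S$ with $i$ replaced by $n$, and set $h_i=(y_S-y_{S'})/c_s$. Set $h_n=0$, and let $\mathbf v$ be the projection of $\mathbf h$ onto $H$. This costs $2d$ queries.

Given $s$, the event $\{i\in S,\ n\notin S\}$ has probability $c_s^{-2}$. Hence
$$\mathbb E[h_i\mid s]=\mathbb E\big[y_S\big((\mathbf x_S)_i-(\mathbf x_S)_n\big)\,\big|\,s\big],$$
where $S$ on the right is uniform of size $s$. It follows that $\mathbb E\mathbf v=\boldsymbol\varphi^j$. With $\varepsilon$ denoting the residual of this block,
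$$h_i-(\varphi^j_i-\varphi^j_n)=(\varepsilon_S-\varepsilon_{S'})/c_s.$$
Both $S$ and $S'$ have density at most $c_s^2$ relative to a uniform subset of size $s$. This difference thus has conditional second moment at most $4\mathbb E[\varepsilon^2\mid s]$, so $\mathbb E\|\mathbf v-\boldsymbol\varphi^j\|^2\le4db_j$.

*Contraction.* Run $L$ rounds $(d,\frac12)$, at cost at most $2dL$. Each gives $e'\le(e+b_j)/2$, so afterwards $e\le2b_j$.

*Averaging.* Run the doubling schedule with $\lambda=d$ and budget $T_j=\lceil p_jm\rceil+(6L+18)d$.

The total cost over all blocks is at most $m+K(8L+21)d\le T$. In particular $T_j\le T$, so $R\le L$ in each block. Put $W=T_j-Rd$ and $X=(5R+18)d$, so that $W-X\ge p_jm$. Lemma 2 bounds the final MSE of block $j$ by
$$db_j\frac{W+X}{W^2}\le\frac{db_j}{W-X}\le\frac{db_j}{p_jm}.$$

By Lemma 1, every round preserves unbiasedness. The block estimates are independent, so their $p_j$-weighted sum is unbiased and has MSE at most $\frac dm\sum_jp_jb_j$, as claimed. Processing the blocks one after another uses $O(n)$ memory.

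**Lower bound.** Let $u_\emptyset=u_{[n]}=0$ and $y_S=\langle\boldsymbol\theta_{j(s)},\mathbf x_S\rangle$, with independent standard Gaussian vectors $\boldsymbol\theta_j\in H$. Then $\mathrm{MSE}_{\mathcal P}=0$ and $\boldsymbol\varphi=\sum_jp_j\boldsymbol\theta_j$.

If $T<Kd$, some block receives fewer than $d$ queries, which leaves a direction of its $\boldsymbol\theta_j$ unobserved. Given the queries and answers, the $\boldsymbol\theta_j$ remain independent. The posterior variance of $\boldsymbol\varphi$ is thus at least $\min_jp_j^2>0$, and the algorithm has positive MSE on some game of this form. □

### Proof of Theorem 4

**Lower bound.** Define
$$\alpha=\frac{\sqrt d}{\sqrt T+\sqrt d},\qquad\beta=1-\alpha,\qquad T'=T+\sqrt{dT},\qquad t'_S=T'\pi_S,\qquad w_S=(1+t'_S)^{-2}.$$
Note that $\beta d=\alpha^2T'$ and $T/T'=\beta$. Draw a game with $u_\emptyset=u_{[n]}=0$ and
$$y_S=w_S\langle\boldsymbol\theta,\mathbf x_S\rangle+\sqrt{\beta w_S}\,\zeta_S,$$
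where $\boldsymbol\theta\sim\mathcal N(\mathbf 0,\frac\alpha dI_H)$ and the $\zeta_S\sim\mathcal N(0,1)$ are all independent. Put $\bar w=\sum_S\pi_Sw_S$. Since $\mathbb Ey_S^2=\alpha w_S^2+\beta w_S\le w_S$,
$$\mathbb E[\mathrm{MSE}_*]\le d\bar w/T.\tag{10}$$

Fix the algorithm's internal randomness, and let $Q$ be the set of queried subsets. Each query is determined by earlier answers, so the posterior is the same as if $Q$ had been fixed in advance. Under the posterior, the unqueried $\zeta_S$ are still standard Gaussians, independent of each other and of $\boldsymbol\theta$. The vector $\boldsymbol\theta$ is Gaussian on $H$ with precision
$$\Omega=\frac d\alpha I_H+\frac1\beta\sum_{S\in Q}w_S\mathbf x_S\mathbf x_S^\top.$$
With $P=\sum_{S\notin Q}\pi_Sw_S\mathbf x_S\mathbf x_S^\top$, the posterior variance of $\boldsymbol\varphi$ is
$$\mathcal V=\operatorname{tr}(P\Omega^{-1}P)+\beta d\sum_{S\notin Q}\pi_S^2w_S.$$
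Expanding $\|\Omega^{-1/2}P-\eta\,\Omega^{1/2}\|_F^2\ge0$ gives $\operatorname{tr}(P\Omega^{-1}P)\ge2\eta\operatorname{tr}P-\eta^2\operatorname{tr}\Omega$. Take $\eta=\alpha^2/d$. Then
$$\frac{\mathcal V}{\alpha^2}\ge\sum_{S\notin Q}\pi_Sw_S(2+t'_S)-\alpha-\frac1{T'}\sum_{S\in Q}w_S=\sum_S\pi_Sw_S(2+t'_S)-\alpha-\frac{|Q|}{T'},$$
where the equality uses $w_S(1+t'_S(2+t'_S))=1$.

Now $w_S(2+t'_S)=w_S+(1+t'_S)^{-1}$ and $\alpha+|Q|/T'\le1$. Hence $\mathcal V\ge\alpha^2(\bar w-\kappa')$ for every $Q$. The algorithm's MSE, averaged over the game, is at least $\mathbb E\mathcal V$. Comparing with Eq. (10) gives
$$\rho^*\ge\frac{\alpha^2T}d\Big(1-\frac{\kappa'}{\bar w}\Big).$$
Jensen's inequality gives $\bar w\ge(1-\kappa')^2$, which proves Eq. (6).

**Estimates on $\kappa$.** Consider the stated limit, and put $\kappa=\kappa(T)$ and $g=2\sqrt{n/T}+\kappa$. We have $q_s\le q_1=\Theta(n^{-1/2})$, and $\sum_{s\le k}q_s\le3\sqrt{k/n}$ for $k\le n/2$. These yield three facts.

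- We have $g\to0$. Indeed, take $k=\lceil2\log_2T\rceil=o(n)$. For $k\le s\le n-k$, we have $\binom ns\ge2^k\ge T^2$, so $\kappa\le6\sqrt{k/n}+1/T$.
- We have $g=\Omega(n^{-1/2})$. For $T\le n^2$, this follows from the first term of $g$. For $T>n^2$, eventually $t_1\ge1$, so $\kappa\ge q_1/2$.
- If $T\le n^2$, then $\kappa\le4q_1+n^2/\binom n3=O(n^{-1/2})$. This is $o(\sqrt{n/T})$ when $T=o(n^2)$.

Since $\kappa'\le(1+\sqrt{d/T})\kappa$, Eq. (6) gives $\rho^*\ge1-g-o(g)$.

**Upper bound.** We treat the sizes in $\mathcal O=\{s:t_s\ge\sqrt g\}$ separately. Their total probability $\omega$ satisfies $\omega\le2\kappa/\sqrt g\le2\sqrt g$. Hence $|\mathcal O|\le2d\omega=o(n)$.

For $s+1\le n/3$, we have $t_{s+1}\le t_s/2$, and $t_s$ is symmetric under $s\mapsto n-s$. The sizes outside $\mathcal O$ therefore contribute at most $4q_1\sqrt g+T2^{-n/3}=o(g)$ to $\kappa$. Consequently,
$$\sum_{s\in\mathcal O}\frac{q_s}{1+t_s}=\omega-\kappa+o(g).\tag{11}$$

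Put $\widetilde T=(1+3g)T$. For each $s\in\mathcal O$, let $\widehat\mu_s$ be the mean of $y$ over $\lceil1/g\rceil$ independent uniform subsets of size $s$. Estimate $\boldsymbol\varphi_s$ by averaging $(y_S-\widehat\mu_s)\mathbf x_S$ over a fresh sample, drawn without replacement, of size
$$m_s=\Big\lceil\Big(\frac1{\widetilde Tq_s}+\binom ns^{-1}\Big)^{-1}\Big\rceil\le\binom ns.$$
This needs only $O(n)$ memory: scan the subsets in order, and accept each with probability equal to the number still needed divided by the number remaining.

The estimate is unbiased given $\widehat\mu_s$. By the finite-population variance formula and $\binom ns\ge n$, its variance is at most
$$\Big(\frac1{m_s}-\binom ns^{-1}\Big)\frac n{n-1}\,d(1+g)\sigma_s^2\le(1-g)\frac{d\sigma_s^2}{Tq_s}\tag{12}$$
for large $n$. The last step uses $1/n=o(g)$.

We have $m_s\le1+\widetilde Tq_s/(1+t_s)$. Also $|\mathcal O|/g=o(Tg)$, because $g^2\ge4n/T$. By Eq. (11), the remaining budget $T_0\le T$ satisfies
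$$T_0\ge T(1-\omega+\kappa-o(g)).$$
Run the rounds of AllSHAP with budget $T_0$ and with $\mathbf q$ conditioned on $s\notin\mathcal O$. Multiply the resulting $\mathbf v$ by $1-\omega$. By Theorem 1, this estimates $\sum_{s\notin\mathcal O}q_s\boldsymbol\varphi_s$ with MSE at most
$$\big(1-2\sqrt{n/T}+o(g)\big)\frac{(1-\omega)d}{T_0}\sum_{s\notin\mathcal O}q_s\sigma_s^2\le(1-g+o(g))\frac dT\sum_{s\notin\mathcal O}q_s\sigma_s^2.$$

Now add the $q_s$-weighted estimates for $s\in\mathcal O$. Their errors are centered and independent of all the others, so the MSEs add. With Eq. (12), the total is at most
$$(1-g+o(g))\frac{d(a+b)}T\le(1-g+o(g))\frac d{d-1}\,\mathrm{MSE}_*=(1-g+o(g))\,\mathrm{MSE}_*.$$
None of the $o(g)$ terms depends on $U$, which completes the proof. □
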